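# Reweighted Multiplicative Updates for Robust Non-Negative Matrix Factorization Can Take Exponential Time

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Robust non-negative matrix factorization (NMF) replaces the squared error with a loss of slower growth and is often optimized by a reweighted multiplicative update rule (MUR). With the basis fixed, MUR for the squared error needs only polynomially many iterations. In this paper, we show that no other loss has this property among even, twice continuously differentiable losses with positive curvature and non-increasing weights. For each non-quadratic loss in this class, we construct noiseless convex instances of polynomial size and magnitude on which MUR, started from the all-ones vector, needs a number of iterations exponential in the number of unknowns to reach constant accuracy. The bound holds for every step size rule with sufficient decrease. This includes the exact line search of fast gradient descent (FGD) when its safeguard for small entries is switched off. For the $L_2/L_1$ and Huber losses we also give explicit bidiagonal instances, one of which has 60 unknowns, has a 16-bit data vector, and takes MUR more than $10^{17}$ iterations. Finally, we prove an exponential bound for the full alternating MUR of robust semi-supervised NMF, started from suitably small coefficients.

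**INDEX TERMS** Non-negative matrix factorization, multiplicative update rule, $L_2/L_1$-norm, line search, lower bound.

## I. INTRODUCTION

Non-negative matrix factorization (NMF) is a standard tool for learning parts-based representations of images, documents and spectra. Much of its popularity comes from the multiplicative update rule (MUR) of Lee and Seung [2], which has no parameters and never increases the squared error. Because the squared error is sensitive to outliers, robust models use other losses [4]–[6]. MUR is adapted to them by weighting the residuals and recomputing the weights in every iteration.

Wang *et al.* [1] followed this approach in their robust semi-supervised NMF (RSS-NMF), which combines a label penalty with the $L_2/L_1$ loss $\sqrt{1+e^2}-1$. They analyzed the monotonicity of the reweighted MUR, observed that it converges slowly, and accelerated it by a fast gradient descent (FGD) that searches for the best step along the same direction. Their theorems give no rate. It is natural to expect one, since the $L_2/L_1$ loss is smooth and strictly convex. Moreover, on convex problems both the unweighted MUR and iteratively reweighted least squares have $O(1/t)$ guarantees.

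In this paper, we show that the combination of the two has no polynomial guarantee, even with the basis fixed and without any outliers.

1. Within a class of smooth, strictly convex losses with non-increasing weights, MUR has a polynomial iteration bound **if and only if the loss is quadratic**. Every other loss in the class forces exponentially many iterations from the all-ones vector (Theorem 3 and Corollary 1).
2. Line search does not remove the obstruction. The same instances defeat every step size rule that keeps the iterates positive and achieves sufficient decrease, including FGD without its small-entry safeguard.
3. For the $L_2/L_1$ and Huber losses, MUR can need $(K+1)^{n-1}$ iterations on a $2n\times2n$ bidiagonal system with data at most $27n^2K$ (Theorem 4).
4. The full alternating MUR of RSS-NMF can take exponential time on exactly factorizable data with one labeled example per class (Theorem 5). Here some initial coefficients are as small as $\exp(-n^{O(1)})$.

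The cause is the same in all cases. A coefficient that is not yet needed decays while the nearby residuals are large and their weights are small. By the time it is needed, some of these residuals have vanished, and their larger weights slow its recovery. Along a chain of coefficients, these delays multiply.

Section II discusses earlier work. Section III states the results, Section IV evaluates two examples, and Section V concludes. The longer proofs are in the appendices.

## II. RELATED WORKS

### A. MULTIPLICATIVE UPDATES AND THEIR ROBUST VARIANTS

With one factor fixed, the rule of [2] is the image space reconstruction algorithm of Daube-Witherspoon and Muehllehner [3]. Hamza and Brady [4] introduced the $L_2/L_1$ loss into NMF. Kong *et al.* [5] and Du *et al.* [6] derived reweighted MURs for several robust models. Line search along the multiplicative direction was studied by Merritt and Zhang [7] and by Guan *et al.* [8]. Lin [9] introduced the safeguard used in [1], which treats an entry with negative gradient as having size at least $\sigma$.

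### B. CONVERGENCE GUARANTEES

Lin [9] and Zhao and Tan [10] studied the stationarity of limit points of modified or regularized updates. Eggermont [11] analyzed multiplicative algorithms for convex problems through Kullback–Leibler potentials, and Theorem 1 below uses his argument. Chu and Li [12] recently unified the $\widetilde O(1/t)$ and linear rates of multiplicative gradient methods for log-homogeneous objectives. Beck [13] proved a non-asymptotic sublinear rate for iteratively reweighted least squares, where each weighted problem is solved exactly. None of these rates covers a single multiplicative step per reweighting.

### C. LOWER BOUNDS

Chains whose coordinates become active one at a time are classical in convex lower bounds [14]. Oracle lower bounds for entropic geometry, such as that of Aguirre and Ostrovskii [15], exclude acceleration but remain polynomial. The closest precedents for our results are the exponential bounds of Du *et al.* [16] for gradient descent and of Li *et al.* [17] for softmax policy gradient. We borrow from them the idea of delays that compound along a chain. Their objectives are non-convex. Our fixed-basis objectives are strictly convex, and the delays are created by the reweighting. We know of no earlier superpolynomial lower bound for reweighted MUR on these problems.

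## III. LOWER BOUNDS FOR REWEIGHTED MULTIPLICATIVE UPDATES

### A. LOSSES AND STEP SIZE RULES

For a loss $\rho$, write $\psi=\rho'$, and let $\omega(e)=\psi(e)/e$ be its weight, with $\omega(0)=1$. Let $\mathcal L$ be the class of even $C^2$ functions such that $\rho(0)=0$, $\rho''(0)=1$, $\rho''>0$ everywhere, and $\omega$ is non-increasing on $[0,\infty)$. It contains the quadratic loss $e^2/2$ and the $L_2/L_1$, Fair and log-cosh losses. Every $\rho\in\mathcal L$ satisfies

$$\frac{\omega(1)}{\max\{1,|e|\}}\le\omega(e)\le1,\qquad \rho(e)\ge\frac{\omega(1)}2\min\{e^2,|e|\}. \tag{1}$$

Let $W\ge0$ be an $m\times r$ matrix with no zero row or column, and let $v>0$. The fixed-basis problem is

$$\min_{h\ge0}\ f(h)=\sum_{i=1}^m\rho(e_i),\qquad e=Wh-v. \tag{2}$$

With entrywise products and quotients, put

$$g=\nabla f=W^T\psi(e),\qquad d=W^T\big(\omega(e)\circ Wh\big),\qquad \hat g=g/d.$$

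MUR is the iteration

$$h\leftarrow h\circ\frac{W^T(\omega(e)\circ v)}{W^T(\omega(e)\circ Wh)}=h\circ(1-\hat g). \tag{3}$$

For the $L_2/L_1$ loss, this is [1, eq. (18)] on an unlabeled example. Note that $\hat g_k$ is a convex combination of the relative residuals $e_i/(Wh)_i$ over the rows with $W_{ik}>0$. It is unchanged when a column of $W$ is rescaled and its coefficient is rescaled inversely. All arithmetic in this paper is exact.

More generally, for $\delta\in[0,1]$ and step sizes $\beta_t>0$, consider

$$h_k^{t+1}=h_k^t\Big(1-\beta_t\frac{g_k}{d_k+\delta}\Big),\qquad D(h)=\sum_k\frac{h_kg_k^2}{d_k+\delta}. \tag{4}$$

Fix $\mu\in(0,1/2]$. We call a sequence (4) *admissible* if all iterates are positive and

$$f(h^{t+1})\le f(h^t)-\mu\min\{\beta_t,1\}\,D(h^t). \tag{5}$$

The steps may be chosen with full knowledge of the instance, and no further upper bound is imposed on them.

**Lemma 1:** Let $\rho\in\mathcal L$.

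(i) A step (4) of size $\beta$ from a point $h>0$ decreases $f$ by at least $\beta(1-\beta/2)D(h)$.

(ii) Consider an admissible sequence with $f(h^0)\le F$, where $F\ge1$, and let $0<\gamma\le1$. The steps taken when $D(h^t)\ge\gamma$ each have size $O(F^2/\gamma)$, and their sum is $O(F^3/\gamma^2)$. The constants depend only on $\rho$ and $\mu$.

Part (i) is the standard majorization argument [2], [6]. It shows that MUR is admissible. Any Armijo rule with constant at least $\mu$ that preserves positivity is admissible as well.

FGD with $\sigma=0$ takes the exact minimizer along (4), truncated at a fraction $\tau<1$ of the largest feasible step. The objective is then non-increasing along the whole step, so part (i) at $\min\{\beta_t,1\}$ gives (5). Thus FGD with $\sigma=0$ is admissible.

The next theorem is our benchmark, and we claim no novelty for it.

**Theorem 1 (after [11]):** Let $\rho(e)=e^2/2$, let $h^*$ minimize (2), and put

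$$\Phi(h)=\sum_k(W^Tv)_k\big(h_k^*\ln(h_k^*/h_k)-h_k^*+h_k\big).$$

From any $h^0>0$, MUR satisfies $f(h^t)-f(h^*)\le\big(\Phi(h^0)+2f(h^0)\big)/t$.

### B. A HARD INSTANCE FOR EVERY NON-QUADRATIC LOSS

Let $\rho\in\mathcal L$ be non-quadratic. Fix $s>0$ with $\omega(s)<1$, write $\rho_s=\rho(s)$, and fix

$$1<\kappa<\frac{3+\omega(s)}{1+3\omega(s)}. \tag{6}$$

For the $L_2/L_1$ loss, every $\kappa\in(1,3)$ is available by taking $s$ large. Except in Theorem 4 and its examples, $n$ is sufficiently large in terms of $\rho,s,\kappa,\mu$, and asymptotic notation depends only on these four. We do not optimize the polynomial exponents.

Set $c=2+n^{-2}$, $R=n^{11}$, $\theta=n^{-5}$ and $\gamma=\theta^3/(20R)$. The unknowns are $h=(x_1,\dots,x_n,u_1,\dots,u_n)$, with the convention $x_{n+1}=x_{n+2}=0$. We define $W$ and $v$ through the $2n$ residuals

$$p_i=u_i+x_i+x_{i+2}-(R+s),\qquad q_i=u_i+c\,x_{i+1}-(R-s). \tag{7}$$

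Let $\nu_i=x_i-cx_{i+1}+x_{i+2}$. Then $q_i-p_i=2s-\nu_i$, so convexity gives

$$\rho(p_i)+\rho(q_i)\ge2\rho(s-\nu_i/2). \tag{8}$$

Define $A_0=1$, $A_1=c$ and $A_{k+1}=cA_k-A_{k-1}$. Then $A_k=\sinh((k+1)\vartheta)/\sinh\vartheta$, where $2\cosh\vartheta=c$ and $0<\vartheta\le1/n$. Hence

$$x_i=\sum_{l=i}^nA_{l-i}\nu_l,\qquad 1\le A_{k-1}\le A_k\le\min\{cA_{k-1},2n\}\quad(1\le k<n). \tag{9}$$

It follows that $W$ is invertible, that its inverse has entries $O(n)$, and that its condition number is $O(n^2)$. Setting all $\nu_i=2s$ and $u_i=R-s-cx_{i+1}$ gives a solution $h^*>0$ of $Wh=v$.

The iterates will pause near the values

$$F_j=2(n-j+1)\rho_s,\qquad 1\le j\le n+1.$$

On the set $\mathcal S=\{h\ge0:f(h)\le F_1+\rho_s\}$, inequality (1) gives $\|e\|_1=O(n)$. Together with (9), this yields

$$x_i=O(n^2),\quad u_i=R+O(n^2),\quad \Omega(R/n)\le d_k\le4.5R,\quad |\hat g_k|=O(n/R). \tag{10}$$

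Call $h$ *settled* if $|g_k|\le\theta$ for every coordinate with $h_k>\theta$.

**Lemma 2:** Let $1\le j\le n$. Suppose that $h\ge0$ is settled, $x_k\le\theta$ for all $k>j$, and

$$F_{j+1}+0.4\rho_s\le f(h)\le F_j+0.6\rho_s.$$

Then $f(h)=F_j+o(1)$, and:

(i) $\hat g_{x_k}\ge\psi(s)/(6n^2R)$ for all $k>j$;

(ii) $R\hat g_{x_{j+1}}=\psi(s)/(1+3\omega(s))+o(1)$ if $2\le j<n$;

(iii) $R\hat g_{x_j}=-\psi(s)/(3+\omega(s))+o(1)$ if $j\ge3$.

Thus $x_{j+1}$ decays while $x_j$ grows. The two limiting rates would coincide if $\omega(s)=1$, but for $\omega(s)<1$ the decay is faster. The next lemma converts this imbalance into a lower bound. It tolerates small perturbations, which lets us apply it three times.

**Lemma 3:** Let $3\le j<n$, $L\ge n^{60}$ and $0\le T\le\frac L2\kappa^{j-2}$. Consider positive vectors $h^0,\dots,h^{T+1}$, positive numbers $\beta_0,\dots,\beta_T$, numbers $F_1+\rho_s/2\ge E_0\ge\dots\ge E_T$, and a set $U\subseteq\{0,\dots,T\}$. Suppose that for all $t\le T$ and all $k$:

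- **(C1)** $f(h^t)\le E_t+\rho_s/10$. If $t\notin U$, then $h^t$ is settled and $f(h^t)\ge E_t-\rho_s/10$.
- **(C2)** $x_k^{t+1}\le x_k^t\big(1-\beta_t(\hat g_{x_k}(h^t)-n^{-3}/R)\big)$.
- **(C3)** $x_k^0\le\exp(-L)$ and $\sum_{i\in U}\beta_i\le L/4$.

Then $E_T>F_{j+1}$ and $\beta_T\le L$.

**Theorem 2:** Let $L\ge n^{60}$, and start instance (7) at $x_i=\exp(-L)$, $u_i=R$. Then $f(h^0)=2n\rho_s+o(1)$ and $\min f=0$. Every admissible sequence satisfies

$$f(h^t)>2(n-j)\rho_s\qquad\text{whenever }3\le j<n\text{ and }t\le\tfrac L2\kappa^{j-2}.$$

*Proof:* Apply Lemma 3 with $E_t=f(h^t)$ and with $U$ the set of unsettled times. Condition (C1) is immediate. By (10), the constant $\delta$ changes $g_k/d_k$ by $O(n^2/R^2)$, which gives (C2). At an unsettled time, $D\ge\theta^3/(5R)\ge\gamma$. Lemma 1(ii) therefore gives $\sum_{t\in U}\beta_t=O(n^{55})$, and (C3) follows. ∎

Halving the objective thus takes $L\cdot2^{\Omega(n)}$ iterations. By Theorem 1 and the inequality $\rho(e)\le e^2/2$, the unweighted rule halves the same objective from the same start within $L\cdot n^{O(1)}$ iterations.

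### C. INITIALIZATION AT THE ALL-ONES VECTOR

The small initial entries in Theorem 2 are not essential. After we add two unknowns and polynomially many rows, the algorithm creates them itself.

**Theorem 3:** There is an absolute constant $C$ with the following property. Let $\rho\in\mathcal L$ be non-quadratic, let $s,\kappa$ satisfy (6), and let $n$ be sufficiently large. There is an instance of (2) with $2n+2$ unknowns and at most $n^C$ rows such that:

(i) $W$ has full column rank, and $v=Wh^*$ with $h^*>0$;

(ii) all non-zero entries of $W$, $v$ and $h^*$ lie in $[n^{-C},n^C]$;

(iii) every admissible sequence with $h^0=\mathbf 1$ has objective value greater than $2(n-j)\rho_s$ at all times $t\le\kappa^j$, for each $3\le j<n$.

**Corollary 1:** Let $\rho\in\mathcal L$. The number of iterations that MUR needs from $h^0=\mathbf 1$ to solve (2) within additive error $\varepsilon$ is bounded by a polynomial in $m$, $r$, $1/\varepsilon$ and the largest entry of $W$, $v$ and a minimizer $h^*$ if and only if $\rho(e)=e^2/2$.

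*Proof:* Use Theorem 1 for the quadratic loss. Otherwise use Theorem 3 with $j=n-1$ and $\varepsilon=\rho_s$. ∎

FGD with $\sigma>0$ agrees with FGD with $\sigma=0$ until an entry falls below $\sigma$. Hence Theorem 3 also excludes any polynomial bound for FGD on (2) that is uniform in $\sigma$. We do not claim an exponential bound for a fixed $\sigma>0$.

### D. AN EXPLICIT INSTANCE FOR THE $L_2/L_1$ LOSS

For losses of linear growth, a simpler chain gives explicit constants. Let $n\ge2$ and $K\ge1$ be integers. In this subsection only, set $c=1+1/n$, $\eta=6nK$ and $R=4n\eta$. With $x_{n+1}=0$, take the residuals

$$p_i=x_i+u_i-(R+\eta),\qquad q_i=u_i+c\,x_{i+1}-(R-\eta),\qquad 1\le i\le n. \tag{11}$$

In the order $x_1,u_1,x_2,u_2,\dots$, the matrix $W$ is bidiagonal with non-zero entries $1$ and $c$.

**Theorem 4:** Let $\rho$ be even, convex and differentiable, with $\rho(0)=0$. Suppose that $\omega$ is non-increasing on $[0,\infty)$ and

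$$\frac1{1+|e|}\le\omega(e)\le\min\Big\{1,\frac1{|e|}\Big\}. \tag{12}$$

Instance (11) has condition number $O(n)$ and a positive exact solution. From $x_i=1$, $u_i=R$, MUR satisfies $f(h^0)\le2n\rho(\eta+2)$ and

$$f(h^t)\ge2(n-j+1)\rho(\eta-2)\qquad\text{whenever }1\le j\le n\text{ and }t<(K+1)^{j-1}.$$

The $L_2/L_1$, Huber, Fair and log-cosh losses all satisfy these hypotheses. Multiplying the $u$-columns by $R$ turns the start into the all-ones vector. The choice $K=n$ gives $n^{\Omega(n)}$ iterations on data of magnitude $O(n^3)$.

### E. THE ALTERNATING ALGORITHM WITH STRUCTURED NORMALIZATION

RSS-NMF minimizes

$$F(W,H,\Lambda)=\sum_{i,k}\rho\big((WH-V)_{ik}\big)+\tfrac12\|\Lambda H^l-Y^l\|_F^2.$$

Here $\rho$ is the $L_2/L_1$ loss, $H^l$ holds the coefficients of the labeled examples, $Y^l$ is their class indicator matrix, and $\Lambda$ is diagonal. One iteration of [1, Algorithm 1] has three parts:

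1. Apply (3) to the columns of $H$, adding $\Lambda(\Lambda H^l-Y^l)$ to the denominators of the labeled columns.
2. Apply (3) to the rows of $W$.
3. Minimize over $\Lambda$.

As usual, zero entries remain zero.

**Theorem 5:** Let $\overline W,v,h^0,L$ be as in Theorem 2 for the $L_2/L_1$ loss, and let $B=n^C$ for a sufficiently large absolute constant $C$. Take $V=[B\overline W,\ v]$, whose first $2n$ columns are labeled by $Y^l=I$. Start from $W=\overline W$, $H=[BI,\ h^0]$ and $\Lambda=I/B$. Then the iterates of [1, Algorithm 1] satisfy

$$F(W^t,H^t,\Lambda^t)>2(n-j)\rho_s\qquad\text{whenever }3\le j<n\text{ and }t\le\tfrac L2\kappa^{j-2}.$$

The minimum of $F$ is zero, and it is attained by factors with the same zero pattern as the initial ones.

## IV. EXAMPLES

We evaluate Theorem 4 for the $L_2/L_1$ loss on two instances whose data vectors consist of 16-bit integers. The target is $f\le1000$, while the optimal value is $0$. The entries of Table 1 are proved bounds, not simulation results.

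**TABLE 1.** Iterations to reach $f\le1000$ on instance (11).

| $n$ | $K$ | Size of $W$ | Entries of $v$ | Reweighted MUR | Unweighted MUR |
|---|---|---|---|---|---|
| 15 | 9 | $30\times30$ | 47790, 49410 | at least $10^{14}$ | at most $10^9$ |
| 30 | 3 | $60\times60$ | 64260, 65340 | at least $4^{29}>2\cdot10^{17}$ | at most $4\cdot10^9$ |

The lower bounds use $j=n$, since $2\rho(\eta-2)>1000$ in both cases. For the upper bounds, both instances have $(W^Tv)_k\le2.1R$ and $1\le h_k^*\le R$. The numerator in Theorem 1 is therefore at most $2.2nR^2\ln R$, and we use $\rho(e)\le e^2/2$.

## V. CONCLUSION

We have shown that the monotonicity of the reweighted MUR cannot be strengthened to a polynomial convergence rate. Within $\mathcal L$, such a rate exists only for the quadratic loss. Exact line search without a small-entry safeguard does not restore it. A polynomial guarantee for a non-quadratic loss therefore requires assumptions on the data or a change to the algorithm beyond a sufficient-decrease step size rule. Our bounds concern the worst case, and we leave open whether a singly exponential upper bound holds.

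## APPENDIX A. PROOF OF LEMMA 1

*Proof:* (i) The function $z\mapsto\rho(\sqrt z)$ has non-increasing derivative $\omega(\sqrt z)/2$. Hence $\rho(e')\le\rho(e)+\frac12\omega(e)(e'^2-e^2)$. With $\Delta=h\circ g/(d+\delta)$, this gives

$$f(h-\beta\Delta)\le f(h)-\beta D(h)+\frac{\beta^2}2\sum_i\omega(e_i)(W\Delta)_i^2.$$

By Cauchy–Schwarz, $(W\Delta)_i^2\le(Wh)_i\sum_kW_{ik}\Delta_k^2/h_k$. The last sum in the display is thus at most $\sum_kd_k\Delta_k^2/h_k\le D(h)$.

(ii) By (1), every iterate has $\|\psi(e^t)\|_2\le\|e^t\|_2=O(F)$. Therefore

$$\beta_tD(h^t)=\psi(e^t)^T(e^t-e^{t+1})=O(F^2),$$

which is the first claim. By (5), the sum of $\min\{\beta_t,1\}$ over the steps in question is at most $F/(\mu\gamma)$. The second claim follows from $\beta_t=\min\{\beta_t,1\}\max\{\beta_t,1\}$. ∎

## APPENDIX B. PROOF OF THEOREM 1

*Proof:* Let $b=W^Tv$, so that $g=d-b$ and the next iterate is $h^+=h\circ b/d$. Since $b_k\ln(b_k/d_k)\ge-g_k$ and $b_k/d_k=1-g_k/d_k$,

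$$\Phi(h)-\Phi(h^+)=\sum_kh_k^*b_k\ln\frac{b_k}{d_k}+\sum_k\frac{b_kh_kg_k}{d_k}\ge g^T(h-h^*)-D(h).$$

By convexity and Lemma 1(i), the right side is at least $f(h)-f(h^*)-2(f(h)-f(h^+))$. Sum over the first $t$ steps, and use $\Phi\ge0$ and the monotonicity of $f$. ∎

## APPENDIX C. PROOF OF LEMMA 2

*Proof:* For $l>j$ we have $\nu_l=O(\theta)$. By (8), these pairs of rows contribute at least $F_{j+1}-o(1)$ to $f$. Hence

$$\sum_{l\le j}2\rho(s-\nu_l/2)\le2.6\rho_s+o(1). \tag{13}$$

We first show that $x_i>\theta$ for every $i<j$. If this fails for some $i$, then (9) gives $\sum_{l=i}^jA_{l-i}\nu_l=O(n^2\theta)$. Normalize the coefficients $A_0,\dots,A_{j-i}$ to sum to one. There are at least two of them, so by (9) each normalized coefficient is at most $c/(1+c)<0.7$. Jensen's inequality now gives

$$\sum_{l=i}^j2\rho(s-\nu_l/2)\ge\frac2{0.7}\,\rho(s-o(1))>2.8\rho_s,$$

contradicting (13). So there is $J\in\{j,j+1\}$ such that $x_i>\theta$ exactly when $i<J$.

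Omitting terms with non-positive indices, the gradient is

$$g_{u_i}=\psi(p_i)+\psi(q_i),\qquad g_{x_i}=\psi(p_{i-2})+c\,\psi(q_{i-1})+\psi(p_i). \tag{14}$$

By (10), every $u_i$ exceeds $\theta$. As $h$ is settled, $|\psi(p_i)+\psi(q_i)|\le\theta$ for all $i$.

For $i<J$, we also have $|g_{x_i}|\le\theta$, and thus

$$|\psi(p_i)-c\,\psi(p_{i-1})+\psi(p_{i-2})|\le4\theta.$$

Solving this recurrence with the coefficients $A_k$ gives $|\psi(p_i)|\le8n^2\theta$. Since $\psi$ is increasing and $\psi'(0)=1$, we get $p_i,q_i=O(n^{-3})$.

For $i\ge J$, the numbers $q_i$ and $-p_i$ have mean $s+O(\theta)$, and their images under $\psi$ differ by at most $\theta$. The image of the mean lies between these images, so both are $\psi(s)+O(\theta)$. Since $\psi'(s)>0$, we get $q_i=s+O(\theta)$ and $p_i=-s+O(\theta)$.

Therefore $f(h)=F_J+o(1)$, and the assumed lower bound on $f(h)$ forces $J=j$. By (14), up to errors $O(n^{-3})$,

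$$g_{x_j}=-\psi(s),\qquad g_{x_{j+1}}=(c-1)\psi(s),\qquad g_{x_k}=n^{-2}\psi(s)\quad(k\ge j+2).$$

Together with $d_k\le4.5R$, this proves (i). In the ranges of $j$ stated in (ii) and (iii), the same three rows as in (14) give

$$d_{x_{j+1}}/R=1+c\,\omega(s)+\omega(s)+o(1),\qquad d_{x_j}/R=1+c+\omega(s)+o(1).$$

This proves (ii) and (iii). ∎

## APPENDIX D. PROOF OF LEMMA 3

*Proof:* By (6), we can choose positive constants $a<\psi(s)/(1+3\omega(s))$ and $b>\psi(s)/(3+\omega(s))$ with $a/b=\kappa$. Say that time $t$ has *phase* $i\le n$ if

$$F_{i+1}+\rho_s/2<E_t\le F_i+\rho_s/2,$$

and phase $n+1$ if $E_t\le\rho_s/2$. The phase never decreases. By (C1), $h^t\in\mathcal S$ for $t\le T$. By (C2) and (10), step $t$ increases each $\ln x_k$ by at most $\beta_t$.

*Claim: if all times before $t$ have phase less than $k$, then $x_k^t\le\theta$.*

We use induction on $t$, for all $k\le n$ at once. Let $t'<t$ lie outside $U$ and have phase $i<k$. By the induction hypothesis, $x_l^{t'}\le\theta$ for all $l>i$. By (C1), Lemma 2 applies to $h^{t'}$ with index $i$. Its part (i) and (C2) show that step $t'$ does not increase $x_k$. Only the steps in $U$ remain, so $\ln x_k^t\le-L+L/4<\ln\theta$. This proves the claim.

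In particular, Lemma 2 applies at every time outside $U$ whose phase is at most $n$.

Suppose that $T$ has phase greater than $j$. Let $S_i$ be the sum of $\beta_t$ over the times of phase $i$ outside $U$. Fix $3\le i\le j$, and let $t$ be the first time whose phase exceeds $i$. By the claim, $x_k^t\le\theta$ for $k>i$. If also $x_i^t\le\theta$, then (8) would give $f(h^t)\ge F_i-o(1)$, whereas $f(h^t)\le F_{i+1}+0.6\rho_s$. Hence $x_i^t>\theta$.

We add up the changes in $\ln x_i$ before time $t$. Outside $U$, we use Lemma 2(i) in the phases below $i-1$, Lemma 2(ii) in phase $i-1$, and Lemma 2(iii) in phase $i$. The result is

$$\ln\theta<-L+\frac L4-\frac{aS_{i-1}}R+\frac{bS_i}R.$$

Thus $S_i>\kappa S_{i-1}+RL/(2b)$ for $3\le i\le j$, and so $S_j>\kappa^{j-3}RL/(2b)$.

At a time $t\notin U$ of phase $j$, the positivity of $x_{j+1}^{t+1}$, together with (C2) and Lemma 2(ii), forces $\beta_t<R/a$. All these times precede $T$. Therefore

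$$T\ge aS_j/R>\tfrac L2\kappa^{j-2},$$

a contradiction. So $T$ has phase at most $j$, and $E_T>F_{j+1}$.

Finally, if $T\in U$, then $\beta_T\le L/4$. Otherwise Lemma 2(i), (C2) and the positivity of $x_n^{T+1}$ give $\beta_T=O(n^2R)\le L$. ∎

## APPENDIX E. PROOF OF THEOREM 3

*Proof:* **1) Construction.** Let $N=n^{20}$, $\alpha=n/N$, $L=n^{60}$ and $Z=n^C$. To instance (7), add two unknowns $z,w$, then $N$ identical rows with residual $\varphi$ and one row with residual $\chi$, where

$$\varphi=z+\alpha\sum_kx_k-1,\qquad \chi=z+w-Z.$$

Start at $x_k=\theta$, $u_k=R$, $z=2$, $w=Z-2$. The enlarged system has full column rank and a positive exact solution. Multiplying each column by its initial coefficient turns the start into $\mathbf 1$ and gives (i) and (ii).

We work in the unscaled variables. There $\delta$ becomes a coordinate-dependent constant in $[0,n^5]$, and $D$ is unchanged. The symbols $f$, $g$, $d$, $\hat g$ and the word "settled" continue to refer to instance (7), while $D$ refers to the enlarged problem. Its objective is

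$$E=f(x,u)+N\rho(\varphi)+\rho(\chi).$$

The *rate* of a coordinate is the factor multiplying $\beta_t$ in its update (4) in the enlarged problem. The letter $P$ denotes a power of $n$ whose exponent is absolute and independent of $C$, and may change from line to line. We choose $C$ last.

Since $E_t\le E_0=O(N)$, we always have $\varphi,z=O(1)$, $\chi=O(N)$, $w=Z+O(N)$ and $\omega(\chi)=\Omega(1/N)$.

Let $U$ be the set of times at which $(x,u)$ is unsettled or $|\chi|>\theta$. The new rows add $n\psi(\varphi)$ to $g_{x_k}$ and $O(n)$ to $d_{x_k}$, and they do not involve $u$. The coordinate $w$ contributes at least $\psi(\chi)^2/2$ to $D$. Consequently, when $(x,u)\in\mathcal S$,

$$t\in U\ \Longrightarrow\ D\ge\gamma,\qquad\text{provided }\max_kx_k\le\theta\text{ or }\varphi=O(n^{-11}). \tag{15}$$

**2) Slow decay of $\varphi$.** The rates of $w$ and $z$ have numerators $\psi(\chi)$ and $\psi(\chi)+N\psi(\varphi)$. Both denominators are $\omega(\chi)Z+O(N)$. So both rates are $O(P/Z)$, and they differ by $N\psi(\varphi)/(\omega(\chi)Z)+O(P/Z^2)$.

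Put $\zeta=Zz/w=z+O(P/Z)$. If $\beta_t\le n^{70}$, then

$$\zeta^{t+1}=\zeta^t-\lambda_t\varphi^t+O(\beta_tP/Z^2),\qquad \lambda_t=\frac{\beta_tN\zeta^t\omega(\varphi^t)}{Z\,\omega(\chi^t)}=O(P/Z). \tag{16}$$

In particular, $0<\lambda_t<1/2$. If $(x,u)\in\mathcal S$, then (10) gives $\varphi=\zeta-1+O(n^{-16})$. If also $\zeta^t\ge1/2$, then $\lambda_t=\Omega(\beta_tN/Z)$, and (16) becomes

$$\zeta^{t+1}-1=(1-\lambda_t)(\zeta^t-1)+\lambda_t\,O(n^{-16}).$$

Let $\Pi_t=\prod_{i<t}(1-\lambda_i)$. The error $\zeta^t-1-\Pi_t$ starts at $O(1/Z)$. Each step replaces it by a convex combination of itself and a term $O(n^{-16})$. So it stays $O(n^{-16})$, which also keeps $\zeta^t\ge1/2$. We conclude that

$$\varphi^t=\Pi_t+O(n^{-16}) \tag{17}$$

as long as $(x,u)$ has stayed in $\mathcal S$ through time $t$ and all earlier steps are at most $n^{70}$.

**3) The coefficients $x_k$ become small.** Let $t_0$ be the first time with $\Pi_t\le n^{-11}$, and put $G_t=E_t-N\rho(z^t-1)$. We prove by induction that for $t\le t_0$,

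$$x_k^t\le\theta\exp\Big(-\frac{Z(1-\Pi_t)}{NR}\Big),\qquad G_t\le F_1+\frac{\rho_s}4,\qquad \beta_i\le n^{70}\ \ (i<t). \tag{18}$$

This holds at $t=0$. Suppose that it holds through some $t<t_0$.

At all these times $x_k\le\theta$, so $G=f+\rho(\chi)+O(n^{-3})$ and $(x,u)\in\mathcal S$. By (8), each pair of rows of (7) contributes at least $2\rho_s-O(\theta)$. Hence $f\ge F_1-o(1)$, and all of $p_k,q_k,\chi$ are $O(1)$. By (17), $\varphi^i\ge\Pi_i/2>0$ for $i\le t$. From (5) and the bound on the rate of $z$,

$$G_{t+1}\le G_t-\mu\min\{\beta_t,1\}D+O(\beta_tP/Z). \tag{19}$$

If $t\in U$, then $D\ge\gamma$ by (15). Lemma 1(ii) gives $\beta_t=O(N^2/\gamma)\le n^{70}$. For large $C$, (19) then gives $G_{t+1}\le G_t$.

If $t\notin U$, then Lemma 2 applies with index 1, so $G_t=F_1+o(1)$. Since $\varphi^t>0$, the rate of $x_n$ is $\Omega(1/(n^2R))$. Positivity forces $\beta_t=O(n^2R)\le n^{70}$, and (19) gives $G_{t+1}\le F_1+o(1)$.

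It remains to bound $x_k^{t+1}$. At each time $i\le t$, the rate of $x_k$ has numerator $n\psi(\varphi^i)+O(1)$ and denominator $\Theta(R)$. Also $\beta_i=\Theta(\lambda_iZ/N)$. For some constants $c_1,c_2>0$, it follows that

$$\ln\frac{x_k^{t+1}}\theta\le\frac Z{NR}\sum_{i\le t}\lambda_i(c_2-c_1n\Pi_i)\le\frac Z{NR}\Big(c_2\ln\frac1{\Pi_{t+1}}-c_1n(1-\Pi_{t+1})\Big).$$

Since $\Pi_{t+1}\ge n^{-11}/2$, we have $\ln(1/\Pi_{t+1})\le O(\ln n)(1-\Pi_{t+1})$. This completes the induction.

Through time $t_0$ we have $E_t\ge F_1-o(1)$, so the theorem holds if $t_0=\infty$. Otherwise, take $Z\ge2NRL$. Then (17) and (18) give $x_k^{t_0}\le\exp(-L)$ and $E_{t_0}\le F_1+\rho_s/2$.

**4) Application of Lemma 3.** Restart the clock at $t_0$. From now on $(x,u)\in\mathcal S$, by monotonicity of $E$. We show by induction on $T\le\frac L2\kappa^{j-2}$ that $E_T>F_{j+1}$ and $\beta_T\le L$.

The earlier steps are at most $n^{70}$, so (17) remains valid and gives $\varphi=O(n^{-11})$ through time $T$. We check the three conditions.

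- We always have $f\le E$, and outside $U$ we have $E-f=O(n^{-2})$. This gives (C1).
- The rate of $x_k$ is obtained from $g_{x_k}/d_{x_k}$ by changing the numerator by $O(n^{-10})$ and increasing the denominator by $O(n^5)$. By (10), it differs from $\hat g_{x_k}$ by $O(n^{-4}/R)$. This gives (C2).
- By (15) and Lemma 1(ii) with $F=O(n)$, the steps in $U$ since the restart sum to $O(n^{55})$. This gives (C3).

Lemma 3 completes the induction. Since $\kappa^j\le\frac L2\kappa^{j-2}$, statement (iii) follows. ∎

## APPENDIX F. PROOF OF THEOREM 4

*Proof:* The exact solution satisfies $x_i^*=2\eta+cx_{i+1}^*$. Thus $2\eta\le x_i^*\le2\eta n(c^n-1)<R$ and $u_i^*=R+\eta-x_i^*>0$. The entries of $W^{-1}$ have modulus at most $c^n<3$, so the condition number is $O(n)$. Every initial residual has modulus at most $\eta+2$.

**1) The signs $p_i\le0\le q_i$ persist.** They hold initially. Each unknown occurs in at most one row of each type. Let $l$ be a $q$-row. Since $\hat g_k$ is a convex combination of relative residuals, $\hat g_k\le e_l/(Wh)_l$ for every unknown $k$ in this row. The new residual is therefore $e_l-\sum_kW_{lk}h_k\hat g_k\ge0$. The argument for $p$-rows is symmetric.

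**2) Growth is slow.** For $k\ge2$, step 1 and (12) give

$$-g_{x_k}=-c\,\psi(q_{k-1})-\psi(p_k)\le1-\psi(q_{k-1})\le\frac1{1+q_{k-1}}\le\omega(q_{k-1}).$$

Moreover, $d_{x_k}\ge c\,\omega(q_{k-1})(R-\eta)\ge\omega(q_{k-1})R$. So every step multiplies $x_k$ by at most $1+1/R$.

**3) If $x_k,x_{k+1}\le1$ at all times so far, then $u_k\in[R-5/4,R]$.** Let

$$u^\circ=R-(x_k+cx_{k+1})/2.$$

This point lies in the stated interval, and $u_k-u^\circ=(p_k+q_k)/2$. The update subtracts from $u_k$ a fraction in $(0,1]$ of

$$\frac{\omega(p_k)p_k+\omega(q_k)q_k}{\omega(p_k)+\omega(q_k)}.$$

This weighted mean lies between $0$ and $(p_k+q_k)/2$. Indeed, $\psi$ is odd and non-decreasing, and the residual of larger modulus has the smaller weight. Hence the new $u_k$ lies between $u_k$ and $u^\circ$.

**4) Decay is fast.** Let $k\ge2$, and suppose that $x_l\le1$ for all $l\ge k-1$ at all times so far. By step 3, $q_{k-1}$ and $-p_k$ are at least $\eta-5/4$. Using (12), $c\le3/2$, $\eta\ge6n\ge12$ and $R\ge96$, we obtain

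$$g_{x_k}\ge\frac1n-\frac c{\eta-1/4}\ge\frac1{2n},\qquad d_{x_k}\le\frac{(1+c)(R+3/2)}{\eta-5/4}\le\frac{3R}\eta.$$

So the step multiplies $x_k$ by at most $1-K/R$.

**5) The delays multiply.** Let $t_j$ be the first time at which some $x_l$ with $l\ge j$ exceeds 1. Then $t_1\ge1$. For $l>j$ and $t\ge t_j$, steps 2 and 4 give

$$x_l^t\le\exp\big((t-t_j-Kt_j)/R\big).$$

Hence $t_{j+1}\ge(K+1)t_j$, and so $t_j\ge(K+1)^{j-1}$. Before time $t_j$, step 3 shows that all residuals $p_l,q_l$ with $l\ge j$ have modulus at least $\eta-2$. ∎

## APPENDIX G. PROOF OF THEOREM 5

*Proof:* The factors $W=\overline W$, $H=[BI,\ h^*]$ with $\Lambda=I/B$ give $F=0$.

Zero entries persist, so every iterate has the form $H=[\operatorname{diag}(\ell),\ h]$ with $\ell,h>0$. The update of $\Lambda$ gives $\Lambda=\operatorname{diag}(\ell)^{-1}$. The label penalty and its term in the denominator therefore vanish at the start of every iteration. Thus both half-steps are instances of (3) on the non-zero entries.

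Put $\widetilde W=W\operatorname{diag}(\ell)/B$ and $\tilde h=Bh/\ell$. The data term is

$$E=\sum_{i,k}\rho\big(B(\widetilde W-\overline W)_{ik}\big)+\sum_i\rho\big((\widetilde W\tilde h-v)_i\big). \tag{20}$$

By Lemma 1(i), neither half-step increases $E$. Its value $E_t$ after $t$ iterations equals $F(W^t,H^t,\Lambda^t)$, and $E_0=F_1+o(1)$. Hence all residuals are always $O(n)$, which gives $\widetilde W=\overline W+O(n/B)$ and $\tilde h=O(R)$.

Let $P$ denote a power of $n$ independent of $B$. The functions $\rho,\psi,\omega$ are Lipschitz, and the denominators for the pair $(\widetilde W,\tilde h)$ are $\Omega(R/n)$. So the values of $f,g,d,\hat g$ at $\tilde h$ change by $O(P/B)$ when $\widetilde W$ is replaced with $\overline W$.

We apply Lemma 3 to the sequence $\tilde h^t$, with $\beta_t=1$ and with $U$ the set of unsettled times.

*Condition (C1).* Let $\omega_{ik}$ and $\omega_i$ be the weights of the residuals in the two sums of (20) just before a $W$-step. This step replaces a non-zero entry $\widetilde W_{ik}$ with

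$$\widetilde W_{ik}\,\frac{\omega_{ik}B^2\,\overline W_{ik}+\omega_iv_i\tilde h_k}{\omega_{ik}B^2\,\widetilde W_{ik}+\omega_i(\widetilde W\tilde h)_i\tilde h_k}=\overline W_{ik}+O(P/B^2),$$

where we used $\omega_{ik}=\Omega(1/n)$. The first sum in (20) is therefore $O(P/B^2)$ after every iteration, and it is zero initially. Hence $|E_t-f(\tilde h^t)|=O(P/B)$.

*Condition (C2).* The $H$-step multiplies $h_k$ by $1-\hat g_k(\tilde h)+O(P/B)$. It multiplies $\ell_k$ by $1+O(n/B)$, because the relative residuals of the labeled columns are $O(n/B)$. The $W$-step leaves $\tilde h$ unchanged. This gives (C2) for large $C$.

*Condition (C3).* At an unsettled time, the last column has $D\ge\gamma$, so the $H$-step decreases $E$ by at least $\gamma/2$. Thus $|U|=O(n/\gamma)\le L/4$.

Lemma 3 now gives $E_t>F_{j+1}=2(n-j)\rho_s$ in the stated range. ∎

## REFERENCES

[1] L. Wang, N. Guan, D. Shi, Z. Fan, and L. Su, "Robust semi-supervised non-negative matrix factorization with structured normalization," *IEEE Access*, vol. 7, 2019, doi: 10.1109/ACCESS.2019.2941219.

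[2] D. D. Lee and H. S. Seung, "Algorithms for non-negative matrix factorization," in *Proc. Adv. Neural Inf. Process. Syst.*, 2001.

[3] M. E. Daube-Witherspoon and G. Muehllehner, "An iterative image space reconstruction algorithm suitable for volume ECT," *IEEE Trans. Med. Imag.*, vol. 5, no. 2, pp. 61–66, 1986.

[4] A. B. Hamza and D. J. Brady, "Reconstruction of reflectance spectra using robust nonnegative matrix factorization," *IEEE Trans. Signal Process.*, vol. 54, no. 9, pp. 3637–3642, 2006.

[5] D. Kong, C. Ding, and H. Huang, "Robust nonnegative matrix factorization using L21-norm," in *Proc. ACM Int. Conf. Inf. Knowl. Manage.*, 2011, pp. 673–682.

[6] L. Du, X. Li, and Y.-D. Shen, "Robust nonnegative matrix factorization via half-quadratic minimization," in *Proc. IEEE Int. Conf. Data Mining*, 2012, pp. 201–210.

[7] M. Merritt and Y. Zhang, "Interior-point gradient method for large-scale totally nonnegative least squares problems," *J. Optim. Theory Appl.*, vol. 126, no. 1, pp. 191–202, 2005.

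[8] N. Guan, D. Tao, Z. Luo, and B. Yuan, "Manifold regularized discriminative nonnegative matrix factorization with fast gradient descent," *IEEE Trans. Image Process.*, vol. 20, no. 7, pp. 2030–2048, 2011.

[9] C.-J. Lin, "On the convergence of multiplicative update algorithms for nonnegative matrix factorization," *IEEE Trans. Neural Netw.*, vol. 18, no. 6, pp. 1589–1596, 2007.

[10] R. Zhao and V. Y. F. Tan, "A unified convergence analysis of the multiplicative update algorithm for regularized nonnegative matrix factorization," arXiv:1609.00951.

[11] P. P. B. Eggermont, "Multiplicative iterative algorithms for convex programming," *Linear Algebra Appl.*, vol. 130, pp. 25–42, 1990.

[12] C.-N. Chu and Y.-H. Li, "Multiplicative gradient method for log-homogeneous optimization: A unified mirror-descent framework," arXiv:2610.16335, 2026.

[13] A. Beck, "On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes," *SIAM J. Optim.*, vol. 25, no. 1, pp. 185–209, 2015.

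[14] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Boston, MA, USA: Kluwer, 2004.

[15] J. M. Aguirre and D. M. Ostrovskii, "Entropy-smooth convex optimization cannot be accelerated," arXiv:2607.27476, 2026.

[16] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh, "Gradient descent can take exponential time to escape saddle points," in *Proc. Adv. Neural Inf. Process. Syst.*, 2017.

[17] G. Li, Y. Wei, Y. Chi, and Y. Chen, "Softmax policy gradient methods can take exponential time to converge," arXiv:2102.11270.
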